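\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Sp}{\mathcal E}
\newcommand{\Hk}{\mathcal H}
\newcommand{\KG}{\mathrm{KG}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Averaging over Scalarizations Makes the Decoupled Knowledge Gradient Nearly Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Near-Optimality of the Decoupled Knowledge Gradient}
\institute{}
\maketitle

\begin{abstract}
The cost-weighted multi-objective knowledge gradient (C-MOKG) decides where to sample, and which objective to evaluate, by looking one step ahead and averaging over linear scalarizations. It is known to be consistent. We show that its asymptotic regret, measured by truncated means, is at most $e/(e-1)\approx1.58$ times that of any adaptive policy with the same budget. The constant does not depend on the smooth Gaussian prior, the dimension, the number of objectives, the noise or the costs. The objectives must satisfy a non-degeneracy condition, which holds almost surely on finite search spaces and for two $C^3$ objectives on a cube. On finite search spaces C-MOKG is exactly efficient and finds the optimal split of the budget. For Mat\'ern priors we determine the optimal rate, which is governed by the dimension of the Pareto set. The averaging is essential: with random scalarizations the regret can be polynomially larger.
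\end{abstract}

\section{Introduction}

Bayesian optimization (BO) chooses each evaluation of an expensive function by maximizing an acquisition function computed from a Gaussian process (GP) posterior. With several objectives, a natural goal is to serve a population of decision makers, each of whom maximizes a different weighted sum, or \emph{scalarization}. If the objectives come from separate simulators, they can be evaluated one at a time and at different prices. The algorithm must then divide its budget between objectives as well as between locations.

Buckingham, Rojas Gonzalez and Branke \cite{source} introduced C-MOKG for this setting and proved that it is consistent. In their experiments, decoupling the objectives speeds up convergence, and averaging over scalarizations works much better than drawing one at random. The problem they pose is to converge quickly per unit cost. Consistency says nothing about this, since space-filling designs are also consistent.

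We compare C-MOKG with all adaptive policies, including those that know the budget and plan to its end. The results are the following.
\begin{enumerate}
\item We identify a benchmark, depending on the true objectives, that no policy beats asymptotically. C-MOKG comes within a factor $e/(e-1)$ of it (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Correlated objectives, non-convex fronts and boundary optima are allowed.
\item On finite search spaces the factor is $1$, and the budget shares converge to an explicit square-root rule. For squared exponential priors the factor is $1$ on average over logarithmic budgets (Theorem~\ref{thm:exact}).
\item For Mat\'ern priors we find the order of the benchmark, and hence the gain from decoupling (Theorem~\ref{thm:rate}).
\item With random scalarizations no such guarantee holds. Even the exponent of the regret can be wrong (Theorem~\ref{thm:random}).
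\end{enumerate}

\paragraph{Related Work}
The knowledge gradient \cite{fpd} was averaged over linear utilities in \cite{fk,af}. Consistency on continuous domains is proved in \cite{bect} for one objective and in \cite{source} for decoupled objectives. The recent decoupled method of \cite{rb} also has a consistency guarantee. Sampling ratios and error bounds for one objective and finitely many independent alternatives appear in \cite{ryzhov,ligao}. Regret bounds for randomly scalarized UCB and Thompson sampling appear in \cite{paria}.

Wang and Powell \cite{wp} show that the knowledge gradient collects a fraction $1-1/e$ of the optimal \emph{value} under submodularity assumptions, and that adaptive submodularity fails for Gaussian priors. A bound on the value does not control the remaining regret. Mussmann \cite{mussmann} bounds the remaining risk of greedy design in Bayesian linear regression by studying its reciprocal. The constant $e/(e-1)$ arises there, and our Lemma~\ref{lem:design} is a form of his key inequality. In that problem the criterion is known and adaptivity plays no role. Here the criterion depends on the unknown Pareto set. Kujala \cite{kujala} proves asymptotic optimality of myopic information gain in parametric models. We share his idea that distant alternatives influence only a negligible fraction of the steps.

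\section{Problem definition}

Let $\X$ be either $[0,1]^D$ or a finite set, and let $f:\X\to\R^M$ with $M\ge2$. An \emph{action} $a=(x,m)$ costs $c_a=c_m>0$. It returns $f(a)=f_m(x)$ plus independent centered Gaussian noise of variance $\sigma_a^2=\sigma_m^2>0$.

Let $p$ be a continuous, strictly positive probability density on the standard simplex $\Lambda\subset\R^M$. For continuous $g:\X\to\R^M$ write $g_\lambda=\lambda\cdot g$, and let $x_\lambda(g)$ be a measurably chosen maximizer of $g_\lambda$. Define
\[
W(g)=\int_\Lambda\max_\X g_\lambda\;p(\lambda)\,d\lambda,\qquad
R(g',g)=W(g')-\int_\Lambda g'_\lambda(x_\lambda(g))\,p(\lambda)\,d\lambda .
\]
Thus $R(g',g)$ is the regret of acting on $g$ when the truth is $g'$. It lies between $0$ and $2\|g'-g\|_\infty$.

A \emph{policy with budget $B$} selects actions adaptively, possibly at random, at total cost at most $B$. It then recommends a point $\hat x_\lambda$ for each $\lambda$. Its regret is
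\[
R_B=W(f)-\int_\Lambda f_\lambda(\hat x_\lambda)\,p(\lambda)\,d\lambda .
\]
This is the Bayesian regret of \cite{source}. It is a random variable, because only $\lambda$ has been averaged out.

\section{Background}

\paragraph{Bayesian Optimization}
Let $\Sp=C^2(\X;\R^M)$, or $\Sp=\R^{\X\times[M]}$ for finite $\X$, with its usual supremum norm $\|\cdot\|$. We take $f$ to be drawn from a known GP prior with reproducing kernel Hilbert space $\Hk$, and assume the following.
\begin{description}
\item[(A1)] On the cube, $\E\|f\|^2_{C^{2,\beta_0}}<\infty$ for some $\beta_0>0$.
\item[(A2)] Every non-zero continuous linear functional on $\Sp$ has positive prior variance. Equivalently, $\Hk$ is dense in $\Sp$.
\item[(A3)] For each $m$, some element of $\Hk$ has a non-constant $m$th component and all other components zero.
\end{description}
These hold for independent Mat\'ern priors with $\nu>2$, for independent squared exponential priors, and for invertible linear mixtures of them. On a finite set with at least two points they hold for every non-singular covariance.

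A \emph{design} $\xi$ is a finitely supported measure on actions, with cost $\int c_a\,d\xi$. A weight $w$ at $a$ stands for one observation with noise variance $\sigma_a^2/w$. Let $K_\xi$ be the resulting posterior covariance, and let $z_\xi$ be a centered GP with that covariance. After $n$ steps of a policy, write $\xi_n$ for the design so far, $\mu_n$ for the posterior mean, and $K_n=K_{\xi_n}$.

\paragraph{Cost Weighted Multi-Objective Knowledge Gradient}
Action $a$ changes the posterior mean to $\mu_n+Zs_{n,a}$, where $Z$ is standard normal and
\[
s_{n,a}=K_n(\cdot,a)\big/\sqrt{\sigma_a^2+K_n(a,a)} .
\]
Put $\KG_n(a;\lambda)=\E_Z\max_\X\lambda\cdot(\mu_n+Zs_{n,a})-\max_\X\lambda\cdot\mu_n$. After any fixed initial design, C-MOKG \cite{source} takes an action $a_{n+1}$ that maximizes
\begin{equation}\label{eq:acq}
\overline\alpha_n(a)=\frac1{c_a}\int_\Lambda\KG_n(a;\lambda)\,p(\lambda)\,d\lambda
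=\frac1{c_a}\,\E_Z\,R(\mu_n+Zs_{n,a},\mu_n).
\end{equation}
The version with \emph{random scalarizations} instead maximizes $\KG_n(a;\lambda_{n+1})/c_a$, where the $\lambda_n$ are drawn independently from $p$. Both versions stop at the last step $N_B$ within the budget and recommend $x_\lambda(\mu_{N_B})$, so that $R_B=R(f,\mu_{N_B})$. Without qualification, C-MOKG means the averaged version.

\section{Efficiency of the Cost Weighted Knowledge Gradient}

\subsection{Regular Objectives and the Benchmark}

For a maximizer $x$ of $g_\lambda$, let $I=\{i:0<x_i<1\}$ and $J=\{i:\partial_ig_\lambda(x)=0\}\supset I$. If $\X$ is finite, every point counts as a vertex and $I=J=\emptyset$.

\begin{definition}
A function $g\in\Sp$ is \emph{regular} if no single vertex maximizes all the $g_\lambda$, and the following hold for every $\lambda\in\Lambda$.
\begin{description}
\item[(R1)] The Hessian block $\nabla^2_{JJ}g_\lambda(x)$ is negative definite at every maximizer $x$.
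\item[(R2)] If $x_1,\dots,x_r$ are the maximizers, with index sets $I_j\subset J_j$, then
\[
Y(\lambda,x_1,\dots,x_r)=\Bigl(\bigl(\nabla_{J_j}g_\lambda(x_j)\bigr)_{j\le r},\ \bigl(g_\lambda(x_j)-g_\lambda(x_1)\bigr)_{j\ge2}\Bigr)
\]
has a surjective derivative at this point. Here $\lambda$ and the $x_j$ vary in the relatively open faces that contain them.
\end{description}
\end{definition}

Condition (R1) is the strong second-order condition of nonlinear programming. Condition (R2) says that ties and changes of face occur transversally as $\lambda$ moves. The vertex condition removes a case with no trade-off to learn.

\begin{proposition}\label{prop:generic}
The regular functions form an open set. If $\X$ is finite, then $f$ satisfies (R1) and (R2) almost surely. If $\X$ is the cube and $f$ has $C^3$ paths, then (R2) holds almost surely, and so does (R1) when $M=2$.
\end{proposition}

Near a regular $g$, the regret $R(g+h,g)$ is approximated by the quadratic form
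\begin{equation}\label{eq:Q}
\begin{split}
Q_g(h)={}&\frac12\int_\Lambda\Bigl[\nabla_Ih_\lambda^{\top}\bigl(-\nabla^2_{II}g_\lambda\bigr)^{-1}\nabla_Ih_\lambda\Bigr](x_\lambda(g))\;p(\lambda)\,d\lambda\\
&+\frac12\int_T\frac{\bigl(h_\lambda(x)-h_\lambda(x')\bigr)^2}{\bigl|P\bigl(g(x)-g(x')\bigr)\bigr|}\;p(\lambda)\,dS(\lambda).
\end{split}
\end{equation}
Here $T$ is the set of $\lambda$ with exactly two maximizers $x,x'$, the measure $dS$ is $(M-2)$-dimensional area, and $P$ projects onto the tangent space of $\Lambda$. The first term charges for misplacing each optimum. The second charges for misplacing the weights at which the optimum jumps across a gap in the front. Define
\[
\Phi_g(\xi)=\E\,Q_g(z_\xi),\qquad
\Phi^*_g(B)=\inf\{\Phi_g(\xi):\xi\text{ has cost at most }B\}.
\]
Our benchmark is $\Phi_f^*(B)$. It corresponds to a planner who is told $Q_f$, and hence where the optima lie, before placing any sample.

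\subsection{Theoretical Results}

Throughout, $A$ is any Borel set of regular functions with $\Prb(f\in A)>0$, and $L>0$. We write
\[
\langle V\rangle_{A,L}=\E\bigl[\min(V,L)\bigm|f\in A\bigr].
\]
Truncating the loss and letting $L\to\infty$ last is the usual convention in asymptotic efficiency theory \cite{hajek}. Since $A$ is arbitrary, the bounds hold locally in $f$. All proofs are in Appendix~\ref{app}.

\begin{theorem}[No policy beats the benchmark]\label{thm:lower}
With the infimum taken over all policies with budget $B$,
\[
\liminf_{B\to\infty}\ \inf\ \bigl\langle R_B/\Phi^*_f(B)\bigr\rangle_{A,L}\ \ge\ 1-6/L .
\]
\end{theorem}

Our main result is the matching upper bound.

\begin{theorem}[Near-optimality of C-MOKG]\label{thm:upper}
C-MOKG satisfies
\[
\limsup_{B\to\infty}\ \bigl\langle R_B/\Phi^*_f(B)\bigr\rangle_{A,L}\ \le\ \frac e{e-1}.
\]
More generally, $\limsup_B\langle R_B/\Phi^*_f(B/t)\rangle_{A,L}\le1/(1-e^{-t})$ for every $t\in(0,1]$.
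\end{theorem}

The proof has two parts. The first shows that $Q_g$ approximates the regret with small \emph{relative} error and changes slowly with $g$. An ordinary Taylor remainder would not suffice, because the posterior can be far more accurate near the Pareto set than elsewhere. The second part bounds the drift of a stopped version of the residual uncertainty used in \cite{bect,source}.

When the benchmark decays like $1/B$, letting $t\to0$ removes the constant.

\begin{theorem}[Exact efficiency]\label{thm:exact}
C-MOKG has the following properties.

(a) Let $\X$ be finite, and put $w_a=\sigma_a\sqrt{c_aQ_f(\mathbf 1_a)}$, where $\mathbf 1_a$ is the indicator of action $a$. Then $B\Phi^*_f(B)\to(\sum_aw_a)^2$ for regular $f$, and
\[
\limsup_{B\to\infty}\ \bigl\langle R_B/\Phi^*_f(B)\bigr\rangle_{A,L}\le1 .
\]
Given $f\in A$, the share of the budget spent on $a$ converges in probability to $w_a/\sum_{a'}w_{a'}$.

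(b) For independent squared exponential priors on the cube,
\[
\limsup_{\bar B\to\infty}\ \frac1{\log\bar B}\int_1^{\bar B}\bigl\langle R_B/\Phi^*_f(B)\bigr\rangle_{A,L}\,\frac{dB}B\le1 .
\]
\end{theorem}

Let $D_f$ be the largest value of $|I|$ among the maximizers of the scalarizations $f_\lambda$.

\begin{theorem}[Optimal rate]\label{thm:rate}
Let the $f_m$ have independent Mat\'ern priors with smoothness $\nu_m>2$. For almost every regular $f$ with $D_f\ge1$, and all large $B$,
\[
\Phi^*_f(B)\asymp\sum_{m=1}^M\Bigl(\frac{c_m\sigma_m^2}B\Bigr)^{\gamma_m},\qquad
\gamma_m=\frac{2\nu_m-2}{2\nu_m+k},\qquad k=\min(M-1,D_f).
\]
The implied constants do not depend on the costs or the noise variances.
\end{theorem}

Here $k$ is the dimension of the set of scalarized optima. For two Mat\'ern-$5/2$ objectives the rate is $B^{-1/2}$ in every input dimension.

The theorem also gives the value of decoupling. A policy that always evaluates every objective spends the same amount if each cost is replaced by the average cost $\bar c$. Theorem~\ref{thm:lower} therefore applies to it with those costs. If objective~1 is strictly the roughest, every coupled policy is worse than C-MOKG by a factor of order at least $(\bar c/c_1)^{\gamma_1}$.

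\subsection{Comparison to Random Scalarizations}

The averaged acquisition function accounts at every step for the decision makers who are nearly indifferent between two solutions. A random scalarization rarely represents one of them. This can change the rate.

\begin{theorem}[Random scalarizations lose a power of the budget]\label{thm:random}
Let $M=2$ and $D\ge3$, with independent Mat\'ern priors of smoothness $\nu>2$ and arbitrary costs. Put
\[
\beta=\frac23\Bigl(1+\frac{\nu+1}{2\nu+D}\Bigr)<1 .
\]
There is an open set $A$ of regular functions, of positive prior probability, on which C-MOKG has $R_B=O_{\Prb}(1/B)$, whereas with random scalarizations
\[
\Prb\bigl(R_B\ge B^{-\beta'}\bigm|f\in A\bigr)\to1\qquad\text{for every }\beta'>\beta .
\]
\end{theorem}

\section{Conclusion}

For regular objectives and large budgets, planning ahead can improve on C-MOKG by at most a factor $e/(e-1)$, and on finite search spaces it cannot improve on it at all. Replacing the average by a random scalarization can cost a power of the budget.

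The results have limits. They assume a known prior, positive noise and exact maximization of \eqref{eq:acq}. They do not say how soon the asymptotic regime begins, so they do not bound the untruncated prior mean of the regret. On the cube we have not shown that regularity is almost sure for $M\ge3$ or for Mat\'ern-$5/2$ priors; in those cases the theorems apply on the open set of regular objectives. Linear utilities also measure only the part of the front on its convex hull. Finally, we do not claim that $e/(e-1)$ is the best constant.

\appendix
\section{Theoretical Results}\label{app}

\subsection{Statistical Model}

Let $\F_n$ contain the first $n$ observations and the choice of $a_{n+1}$, and write $\E_n=\E[\,\cdot\mid\F_n]$. Given $\F_n$, the error $f-\mu_n$ is distributed as $z_{\xi_n}$. The same holds at bounded stopping times. The letters $c,C$ denote positive constants that do not depend on $B$ and may change between lines.

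The Hilbert space of $K_\xi$ is $\Hk$ with squared norm $\|h\|_\xi^2=\|h\|_\Hk^2+\int h(a)^2\sigma_a^{-2}d\xi$. So for any continuous linear functional $\ell$ on $\Sp$,
\begin{equation}\label{eq:var}
\Var\ell(z_\xi)=\max_{h\in\Hk}\bigl\{2\ell(h)-\|h\|_\xi^2\bigr\}=\max_{h\in\Hk\setminus\{0\}}\frac{\ell(h)^2}{\|h\|_\xi^2}.
\end{equation}
The form $Q_g$ is an integral of squares of such functionals. Hence $\Phi_g(\xi)$ decreases when $\xi$ increases, and
\begin{equation}\label{eq:mono}
B\mapsto B\,\Phi_g^*(B)\quad\text{is non-decreasing.}
\end{equation}
Also, $z_\zeta$ is distributed as $z_{\xi+\zeta}$ plus an independent centered process. By Jensen's inequality, $\E\|z_{\xi+\zeta}\|^2\le\E\|z_\zeta\|^2$, and likewise for other norms. Finally, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:s}
\|s_{n,a}\|\le C\sqrt{K_n(a,a)} .
\end{equation}

\begin{lemma}\label{lem:design}
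For regular $g$, designs $\xi,\eta$ and $r>0$,
\[
\int Q_g\bigl(K_\xi(\cdot,a)\bigr)\sigma_a^{-2}\,d\eta(a)\ \ge\ (2r-1)\Phi_g(\xi)-r^2\Phi_g(\eta).
\]
\end{lemma}
\begin{proof}
It suffices to treat $Q_g=\ell^2$. The function $\hat\ell(a)=\ell(K_\xi(\cdot,a))$ represents $\ell$ for the norm $\|\cdot\|_\xi$. Thus $\ell(\hat\ell)=\|\hat\ell\|_\xi^2=\Var\ell(z_\xi)\ge\|\hat\ell\|_\Hk^2$. Now take $h=\hat\ell/r$ in the first formula of \eqref{eq:var} for $\eta$, and multiply by $r^2$. \qed
\end{proof}

\begin{lemma}\label{lem:count}
(a) For any sequence of actions and any $\delta\in(0,1]$, at most $C\delta^{-C}$ steps have $K_n(a_{n+1},a_{n+1})>\delta$.

(b) There are $\gamma>0$ and designs $\zeta_n$, consisting of at most $n$ evaluations, with $\E\|z_{\zeta_n}\|^2\le Cn^{-2\gamma}$.
\end{lemma}
\begin{proof}
By (A1), the actions split into $C\delta^{-C}$ classes within which the prior variance of $f(a)-f(a')$ is at most $\delta/2$. Once a class contains $2\max_m\sigma_m^2/\delta$ observations, their average estimates every value in it with error variance at most $\delta$. This proves (a).

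Sampling each class that often gives $\E\|z_\zeta\|_{L^2}^2\le C\delta$. Part (b) follows from H\"older's inequality, (A1), and the interpolation inequality $\|z\|\le C\|z\|_{L^2}^\vartheta\|z\|_{C^{2,\beta_0}}^{1-\vartheta}$, valid for some $\vartheta>0$. For finite $\X$ no interpolation is needed. \qed
\end{proof}

We need the consistency theorem of \cite{source} in a slightly stronger form.

\begin{lemma}\label{lem:cons}
For both versions of C-MOKG, $\|\mu_n-f\|\to0$ and $\max_aK_n(a,a)\to0$ almost surely.
\end{lemma}
\begin{proof}
The martingale $\mu_n=\E_nf$ converges to some $\mu_\infty$ in the separable Banach space $\Sp$, almost surely and in $L^2$ \cite{pisier}. The kernels $K_n$ are decreasing and equicontinuous, so they converge uniformly to some $K_\infty$. Hence $\KG_n$ converges uniformly to a continuous $\KG_\infty\ge0$.

The expectations of $c_{a_{n+1}}\overline\alpha_n(a_{n+1})$ sum to at most $\E W(f)-W(\mu_0)$. Therefore $\overline\alpha_n(a_{n+1})\to0$ almost surely. For the averaged version this gives $\KG_\infty=0$. For the random version, fix $\lambda$ and take a subsequence with $\lambda_{n+1}\to\lambda$ and $a_{n+1}\to a'$. Then $\KG_\infty(a';\cdot)$ has integral zero, so it vanishes. Since $a'$ maximizes $\KG_\infty(a;\lambda)/c_a$, we again get $\KG_\infty=0$.

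Equality in Jensen's inequality shows that $y\mapsto\max_\X\lambda\cdot(\mu_\infty+ys_{\infty,a})$ is affine. Comparing its slopes at $\pm\infty$ shows that $\lambda\cdot s_{\infty,a}$ is constant. So $K_\infty((x,m),(x',m))$ is a constant $k_m$, and all differences $f_m(x)-f_m(x')$ have limiting variance zero. By (A3) and \eqref{eq:var}, objective $m$ must then be evaluated infinitely often. Lemma~\ref{lem:count}(a) now gives $k_m=0$. Finally, $\E(f(a)-\mu_n(a))^2=\E K_n(a,a)\to0$, so $\mu_\infty=f$. \qed
\end{proof}

\subsection{The Regret near a Regular Function}

\begin{lemma}\label{lem:quad}
Let $g_0$ be regular and $\theta>1$. There are $\rho>0$ and $C$ such that all functions in $U=\{g:\|g-g_0\|<4\rho\}$ are regular and the following hold. For all $g,g'\in U$, with $d=g'-g$, all $h\in\Sp$ and all $B\ge C$,
\begin{gather}
R(g',g),\ R(g,g')\ \in\ \bigl[\theta^{-1}Q_g(d),\ \theta Q_g(d)\bigr],\label{eq:Q1}\\
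Q_{g'}(h)\le\theta Q_g(h)+C\|h\|^2Q_g(d),\label{eq:Q2}\\
\frac1{CB}\le\Phi^*_{g'}(B)\le\theta^2\Phi^*_g(B)+B^{-\gamma}\min\{R(g',g),R(g,g')\}.\label{eq:Q3}
\end{gather}
\end{lemma}
\begin{proof}
\emph{Step 1: cells.} On the cube, extend functions to $\R^D$ by a bounded linear extension operator. Fix $\lambda_0\in\Lambda$. By (R1), $\lambda_0\cdot g_0$ has finitely many maximizers $x_1,\dots,x_r$. For $(\lambda,g)$ near $(\lambda_0,g_0)$, every maximizer of $g_\lambda$ is near some $x_j$ and agrees with it outside $J_j$. In the coordinates $J_j$, the function $g_\lambda$ is strongly concave there. So it has a unique local maximizer $x_j(\lambda,g)$ near $x_j$. This point is Lipschitz in $(\lambda,g)$, and its value $v_j(\lambda,g)$ is $C^1$ by the envelope theorem.

A \emph{label} is a pair $\kappa=(j,I)$ with $I_j\subset I\subset J_j$. The implicit function theorem gives a $C^1$ solution $x_\kappa(\lambda,g)$ of $\nabla_Ig_\lambda(x)=0$ that agrees with $x_j$ outside $I$. By the Karush--Kuhn--Tucker conditions, $x_j(\lambda,g)=x_\kappa(\lambda,g)$ exactly when $|J_j\setminus I_j|$ \emph{face inequalities} hold. These say that the coordinates in $I\setminus I_j$ are feasible and that the partial derivatives in $J_j\setminus I$ have the correct sign.

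Choose one label for each $j$. Consider their face inequalities, the differences $v_j-v_1$ for $j\ge2$, and the coordinates $\lambda_m$ that vanish at $\lambda_0$. The $\lambda$-gradients of all these functions are linearly independent at $(\lambda_0,g_0)$. If each chosen $I$ equals $I_j$, this is (R2) after eliminating the $x$ variables. Changing $I$ does not change the span of the gradients of the $j$th face inequalities. Indeed, their common kernel consists of the directions in which the linearization of $\nabla_{J_j}g_\lambda(x)=0$ can be solved by moving only the coordinates $I_j$.

Independence persists nearby. By compactness of $\Lambda$, all functions near $g_0$ are therefore regular.

Near $\lambda_0$, let the \emph{cell} $C_\kappa\subset\Lambda$ be the set where the face inequalities of $\kappa$ hold and $v_j$ is largest. Let the \emph{tie patch} $T_{jj'}\subset\Lambda$ be the set where $v_j=v_{j'}$ is largest. It is part of a $C^1$ graph over a fixed hyperplane, whose coordinates we call $y$. Cells, and tie patches in the coordinates $y$, are cut out by $C^1$ inequalities with independent gradients. In particular they have positive measure. So $Q_{g_0}=0$ would force a unique, locally constant vertex maximizer, which is excluded.

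Cover $\Lambda$ by finitely many small balls $O$ such that this description holds on the balls of twice the radius. Fix a smooth partition of unity subordinate to them.

\emph{Step 2: the second derivative.} Put $g^s=g+sd$ for $s\in[0,1]$. For $h\in\Sp$ define
\[
\omega^h_\kappa(\lambda)=\bigl|\nabla_Ih_\lambda(x_\kappa(\lambda,g^s))\bigr|,\qquad
\Delta^h_{jj'}(\lambda)=h_\lambda(x_j(\lambda,g^s))-h_\lambda(x_{j'}(\lambda,g^s)).
\]
Both are bounded by $C\|h\|$ and are $C\|h\|$-Lipschitz in $\lambda$. By \eqref{eq:Q}, the integrals $\int_{C_\kappa}(\omega^h_\kappa)^2$ and $\int_{T_{jj'}}(\Delta^h_{jj'})^2$ are at most $CQ_{g^s}(h)$.

The maximizer is unique for almost every $\lambda$, so $\frac d{ds}W(g^s)=\int d_\lambda(x_\lambda(g^s))\,p\,d\lambda$. Differentiate again, using the transport theorem for moving domains. Inside a cell, $\partial_sx_\kappa=(-\nabla^2_{II}g^s_\lambda)^{-1}\nabla_Id_\lambda$. A tie patch moves, away from the side where $j$ wins, with normal velocity $\Delta^d_{jj'}/|P(g^s(x_j)-g^s(x_{j'}))|$. The integrand jumps by $\Delta^d_{jj'}$ across it, as in semi-discrete optimal transport \cite{kmt}. Across the other moving faces there is no jump. The second derivative is therefore $2Q_{g^s}(d)$, and
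\begin{equation}\label{eq:taylor}
R(g',g)=\int_0^12(1-s)Q_{g^s}(d)\,ds,\qquad R(g,g')=\int_0^12s\,Q_{g^s}(d)\,ds .
\end{equation}

\emph{Step 3: a trace inequality.} Let $\Omega$ be a cell, or a tie patch in the coordinates $y$. Let $\partial\Omega$ be the part of its boundary that lies in $O$. Because the gradients are independent and $O$ is small, some unit vector $u$ increases all the defining inequalities at rate at least $c$. So, for a fixed $l_0>0$, the map $(\lambda,l)\mapsto\lambda+lu$ sends $\partial\Omega\times[0,l_0]$ injectively into $\Omega$, with Jacobian at least $c$.

Let $\omega\ge0$ have Lipschitz constant $L_\omega$. Let $\epsilon\in(0,1]$, and let $w$ be a function on $\partial\Omega$ with $0\le w\le\epsilon l_0$. Average the inequality $\omega(\lambda)^2\le2\omega(\lambda+lu)^2+2L_\omega^2l^2$ over $0\le l\le w(\lambda)/\epsilon$, multiply by $w(\lambda)$, and integrate. This gives
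\begin{equation}\label{eq:trace}
\int_{\partial\Omega}w\,\omega^2\le C\epsilon\int_\Omega\omega^2+\frac{2L_\omega^2}{\epsilon^2}\int_{\partial\Omega}w^3 .
\end{equation}
Take $\epsilon=1$ and $w=\omega$, where $\omega$ is $\omega^d_\kappa$ or $|\Delta^d_{jj'}|$. For small $\rho$ we have $L_\omega\le1/2$, so the last term can be absorbed on the left. Hence
\begin{equation}\label{eq:cube}
\int_{\partial C_\kappa}(\omega_\kappa^d)^3+\int_{\partial T_{jj'}}|\Delta^d_{jj'}|^3\le CQ_{g^s}(d).
\end{equation}
When $M=2$, tie patches are points and all terms over $\partial T_{jj'}$ are absent.

\emph{Step 4: the variation of $Q$.} Split $Q_{g^s}(h)$ using the partition of unity. In each cell integral, replace the inverse Hessian by its value for $g_0$ at the same $\lambda$. Write each tie integral in the coordinates $y$. Its integrand is the partition function, times $(\Delta^h_{jj'})^2$, times a positive continuous factor. Replace that factor by its value for $g_0$ at the same $y$. Call the result $F_h(s)$. It agrees with $Q_{g^s}(h)$ up to a factor that tends to $1$ as $\rho\to0$, uniformly in $h$ and $s$.

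We claim that for every $\epsilon>0$ there is $C_\epsilon$ such that, for all sufficiently small $\rho$,
\begin{equation}\label{eq:ode}
|F_h'(s)|\le C\epsilon\,Q_{g^s}(h)+C_\epsilon\|h\|^2Q_{g^s}(d),
\end{equation}
where $C$ does not depend on $\epsilon$. The function $F_h$ is Lipschitz, and the transport theorem produces four kinds of terms.

(i) \emph{Interiors of cells.} These contribute at most $C\|h\|\int_{C_\kappa}\omega^h_\kappa\omega^d_\kappa$. Young's inequality gives the required bound.

(ii) \emph{Boundaries of cells.} These contribute at most $C\int_{\partial C_\kappa}w\,(\omega^h_\kappa)^2$, where $w$ is the normal speed. Faces of $\Lambda$ do not move. On a tie patch, $w\le C|\Delta^d_{jj'}|$. A face between the labels $(j,I)$ and $\kappa'=(j,I\cup\{i\})$ is a level set of the $i$th coordinate of $x_{\kappa'}$. It lies in $\partial C_{\kappa'}$ and has $w\le C\omega^d_{\kappa'}$. By \eqref{eq:Q} and \eqref{eq:cube}, $\int w^3\le CQ_{g^s}(d)$ in all cases. Now apply \eqref{eq:trace}.

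(iii) \emph{Interiors of tie patches.} At fixed $y$, the point $\lambda$ moves with speed at most $C|\Delta^d_{jj'}|$. So the partition function contributes at most $C\rho\,Q_{g^s}(h)$. For almost every $y$ the point borders just two cells, $C_\kappa$ and $C_{\kappa'}$, and
\[
\Bigl|\frac d{ds}\Delta^h_{jj'}\Bigr|\le C\bigl(\|h\|\,|\Delta^d_{jj'}|+\omega^h_\kappa\omega^d_\kappa+\omega^h_{\kappa'}\omega^d_{\kappa'}\bigr).
\]
After multiplying by $|\Delta^h_{jj'}|$ and using Young's inequality, it remains to bound $\epsilon^{-1}\int_{\partial C_\kappa}(\omega^h_\kappa\omega^d_\kappa)^2$. For small $\rho$ this is at most $\int_{\partial C_\kappa}\omega^d_\kappa(\omega^h_\kappa)^2$, which is controlled by \eqref{eq:trace} and \eqref{eq:cube}.

(iv) \emph{Boundaries of tie patches.} These contribute at most $C\int_{\partial T_{jj'}}w\,(\Delta^h_{jj'})^2$. On the boundary of $\Lambda$, $w\le C|\Delta^d_{jj'}|$. Where a third maximizer $j''$ joins the tie, $w\le C(|\Delta^d_{jj'}|+|\Delta^d_{jj''}|)$, and the point also lies in $\partial T_{jj''}$. Again \eqref{eq:trace} and \eqref{eq:cube} apply.

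This proves \eqref{eq:ode}.

\emph{Step 5: conclusion.} Take $h=d$ in \eqref{eq:ode}, with $\rho$ so small that $C_\epsilon\|d\|^2\le\epsilon$. By Gr\"onwall's inequality, $Q_{g^s}(d)$ is within a factor $\theta$ of $Q_g(d)$ when $\epsilon$ and $\rho$ are small. With \eqref{eq:taylor} this gives \eqref{eq:Q1}. Gr\"onwall's inequality for general $h$ then gives \eqref{eq:Q2}.

By (A2), some $h\in\Hk$ has $Q_{g_0}(h)>0$. By \eqref{eq:Q2}, $Q_g(h)\ge c$ on $U$ for small $\rho$. Using this $h$ in \eqref{eq:var} gives the lower bound in \eqref{eq:Q3}.

For the upper bound, let $\eta$ have cost at most $B$. By Lemma~\ref{lem:count}(b), choose $\zeta$ of cost at most $(\theta-1)B$ with $\E\|z_\zeta\|^2\le CB^{-2\gamma}$. Then \eqref{eq:mono} and \eqref{eq:Q2} give
\[
\Phi^*_{g'}(B)\le\theta\,\Phi_{g'}(\eta+\zeta)\le\theta^2\Phi_g(\eta)+CB^{-2\gamma}Q_g(d).
\]
Take the infimum over $\eta$ and use \eqref{eq:Q1}. \qed
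\end{proof}

\begin{proof}[of Proposition~\ref{prop:generic}]
Openness was shown above. We use a version of Bulinskaya's lemma \cite{aw}. Let $G$ be a $C^1$ random field from an $n$-dimensional manifold to $\R^{n'}$, whose values have locally bounded densities. Almost surely, $G$ has no zero if $n'>n$, and no zero with singular derivative if $n'=n$.

To see this, note that on a compact set the volume of $\{|G|\le\delta\}$ has expectation $O(\delta^{n'})$. By Fatou's lemma, its ratio to $\delta^{n'}$ has finite lower limit almost surely. A zero of either kind would make this ratio tend to infinity.

Every field below consists of linearly independent functionals of $f$, so (A2) provides the density bound.

For (R2), fix the faces, the sets $J_j$ and the number $r$ of distinct points. Let the face of $\Lambda$ have dimension $k'$. Failure means that $Y=0$ and $u^\top Y'=0$ for some unit vector $u$. Write $u_j\in\R^{J_j}$ for its blocks, and fix the set $\mathcal P$ of those $j$ with $u_j\ne0$. Discard the equations of $u^\top Y'=0$ that come from $x_j$ with $j\notin\mathcal P$.

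The remaining equations are independent. For $j\in\mathcal P$, the $x_j$-equations have second-order part $\nabla^2_{I_jJ_j}f_\lambda(x_j)u_j$. The $\lambda$-equations apply one non-zero functional to $\tau\cdot f$, for $k'$ independent tangent vectors $\tau$, while all other equations involve only $f_\lambda$. The equations outnumber the unknowns $(\lambda,x,u)$ by $1+\sum_{j\notin\mathcal P}|J_j\setminus I_j|$. So almost surely there is no solution. This argument includes finite $\X$, where (R1) is vacuous.

Now let $M=2$. Consider the field $(\lambda,x,u)\mapsto(\nabla_Jf_\lambda(x),\nabla^2_{JJ}f_\lambda(x)u)$, where $u\in\R^J$ is a unit vector. It has more equations than unknowns unless $k'=1$ and $J=I$, in which case the numbers are equal.

In that case, suppose that a maximizer has a singular Hessian with null vector $u$. The cubic term of $f_\lambda$ vanishes on the kernel of the Hessian. By polarization, $\nabla^3f_\lambda[u,u,\cdot]=-\nabla^2f_\lambda\,u'$ for some $u'\perp u$, with all derivatives taken along the face. Then $(0,u,u')$ lies in the kernel of the derivative of the field, which almost surely does not happen.

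So $\nabla^2_{JJ}f_\lambda$ is non-singular at every maximizer. Since (R2) gives $|J\setminus I|\le1$, it is also negative semi-definite. This proves (R1). \qed
\end{proof}

\paragraph{Localization}
Fix $\theta>1$. Countably many balls $\{\|g-g_0\|<\rho\}$ from Lemma~\ref{lem:quad} cover $A$, and the truncated ratios lie in $[0,L]$. To prove Theorems~\ref{thm:lower} and~\ref{thm:upper} we may therefore assume that $A$ lies in one such ball, provided our bounds depend only on $\theta$, $t$ and $L$. We let $\theta\to1$ at the end.

\subsection{The Lower Bound}

\begin{proof}[of Theorem~\ref{thm:lower}]
Choose a Lipschitz function $\chi:\Sp\to[0,1]$, supported within distance $2\rho$ of $g_0$, for which $\E|\chi(f)-\mathbf 1_A(f)|$ is as small as we wish. In addition to the policy's design $\xi$, observe a fixed design $\zeta$ from Lemma~\ref{lem:count}(b). Put $v=\E\|z_\zeta\|^2$.

Condition on all the data and on the recommendations. Then $f=\mu+z$, where $z$ is distributed as $z_{\xi+\zeta}$. Uniformly over policies and budgets, $\E|\chi(\mu)-\chi(f)|\le\mathrm{Lip}(\chi)\sqrt v$.

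Suppose that $\chi(\mu)>0$, and put
\[
\Gamma=\min\Bigl\{2,\frac{\Phi_\mu(\xi+\zeta)}{\Phi^*_\mu(B)}\Bigr\},\qquad
V=\Gamma\,\frac{Q_\mu(z)}{\Phi_\mu(\xi+\zeta)} .
\]
By \eqref{eq:mono}, $\Gamma\ge1-o(1)$ uniformly as $B\to\infty$. Conditionally, $V$ is a non-negative Gaussian quadratic form with mean $\Gamma$, so its second moment is at most $3\Gamma^2\le12$.

Let $R_B^\pm\ge0$ be the regret of the given recommendations when the truth is $\mu\pm z$. If $\|z\|\le\rho$, then \eqref{eq:Q1} and \eqref{eq:Q3} give
\begin{gather*}
R_B^++R_B^-\ge W(\mu+z)+W(\mu-z)-2W(\mu)\ge2Q_\mu(z)/\theta,\\
\Phi^*_{\mu\pm z}(B)\le\theta^2\bigl(\Phi^*_\mu(B)+B^{-\gamma}Q_\mu(z)\bigr).
\end{gather*}
Since $Q_\mu(z)/\Phi_\mu^*(B)\ge V$, the average of the two truncated ratios is at least
\[
\min\Bigl\{\frac{\theta^{-3}V}{1+B^{-\gamma}V},\frac L2\Bigr\}\ \ge\ \theta^{-3}V-B^{-\gamma}V^2-\frac{V^2}{2L}.
\]
The law of $z$ is symmetric, and $\|z\|>\rho$ has probability at most $v/\rho^2$. Hence
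\begin{equation}\label{eq:condlower}
\E\bigl[\min\{R_B/\Phi^*_f(B),L\}\bigm|\text{data}\bigr]\ge\theta^{-3}\Gamma-12B^{-\gamma}-\frac6L-\frac{Lv}{\rho^2}.
\end{equation}
Multiply by $\chi(\mu)$ and take expectations. Then let $B\to\infty$, $v\to0$, $\chi\to\mathbf 1_A$ and $\theta\to1$, in that order. \qed
\end{proof}

\subsection{Near-Optimality of C-MOKG}

\begin{proof}[of Theorem~\ref{thm:upper}]
Write $\phi(g)=\Phi_g^*(B/t)$, $B'=\theta^4B/t$ and $s_n=s_{n,a_{n+1}}$. By \eqref{eq:s}, we can fix $\delta>0$ such that $K_n(a,a)\le\delta$ implies
\begin{equation}\label{eq:delta}
\sigma_a^2+K_n(a,a)\le\theta\sigma_a^2,\qquad\E_Z\bigl[Z^2;\ \|Zs_{n,a}\|\le\rho\bigr]\ge1/\theta .
\end{equation}
Fix a time $N$ after the initial design. Steps 1--4 take place on the event
\[
A_N=\bigl\{\Prb(f\in A\mid\F_N)>1/2,\ \|\mu_N-g_0\|<\rho\bigr\}\in\F_N .
\]

\emph{Step 1: a stopped residual uncertainty.} Let $\tau$ be the first $n\ge N$ at which one of the following occurs: $\|\mu_n-g_0\|>2\rho$; $\max_aK_n(a,a)>\delta$; or $n>N$ and $\|\mu_n-\mu_{n-1}\|>\rho$. Define
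\[
\tilde\mu_n=\mu_N+\sum_{j=N}^{n-1}(\mu_{j+1}-\mu_j)\,\mathbf 1\{j<\tau,\ \|\mu_{j+1}-\mu_j\|\le\rho\}.
\]
The increments are conditionally symmetric, so $\tilde\mu_n$ is a martingale. It stays within $3\rho$ of $g_0$ and equals $\mu_n$ for $n<\tau$. It converges, and $\tilde\mu_\infty=f$ on $\{\tau=\infty\}$ by Lemma~\ref{lem:cons}. Put
\[
H_n=\E_nW(\tilde\mu_\infty)-W(\tilde\mu_n)=\E_nR(\tilde\mu_\infty,\tilde\mu_n).
\]
Since $W$ is convex, $H_n$ is a bounded non-negative supermartingale. It vanishes for $n\ge\tau$. For $n<\tau$, \eqref{eq:Q1} and the orthogonality of martingale increments give
\begin{equation}\label{eq:H}
H_n\le\theta\sum_{j\ge n}\E_nQ_{\mu_n}(\tilde\mu_{j+1}-\tilde\mu_j)
\le\theta\sum_{j\ge n}\E_nQ_{\mu_n}(\mu_{j+1}-\mu_j)\le\theta\,\Phi_{\mu_n}(\xi_n).
\end{equation}

\emph{Step 2: the drift.} Let $n<\tau$ and $\alpha_n=\max_a\overline\alpha_n(a)$. By \eqref{eq:acq}, \eqref{eq:Q1} and \eqref{eq:delta}, every action satisfies
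\[
c_a\alpha_n\ge\theta^{-3}Q_{\mu_n}(K_n(\cdot,a))/\sigma_a^2 .
\]
Integrate this against any design of cost at most $B/t$. Lemma~\ref{lem:design} and \eqref{eq:H} then give, for all $r\ge1$,
\[
B'\alpha_n\ge(2r-1)H_n-\theta r^2\phi(\mu_n).
\]

Call step $n$ \emph{ordinary} if $\|s_n\|\le1/\log B$. By \eqref{eq:s} and Lemma~\ref{lem:count}(a), all but $C(\log B)^C$ steps are ordinary. At an ordinary step $n<\tau$,
\begin{align*}
H_n-\E_nH_{n+1}&=\E_Z\bigl[R(\mu_n+Zs_n,\mu_n);\ \|Zs_n\|\le\rho\bigr]\\
&\ge c_{a_{n+1}}\alpha_n-2\exp(-\rho^2\log^2B/2).
\end{align*}
The last term decays faster than any power of $B$, while $\phi\ge1/(CB)$ on $U$. So for large $B$, every ordinary step satisfies
\begin{equation}\label{eq:drift}
H_n-\E_nH_{n+1}\ge\frac{c_{a_{n+1}}}{B'}\Bigl[(2r-1)H_n-\theta^2r^2\phi(\tilde\mu_n)\Bigr]\qquad\text{for all }r\ge1 .
\end{equation}
This also holds for $n\ge\tau$, where $H_n=0$.

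\emph{Step 3: burn-in.} Let $r_B=\log^3B$, and let $S$ be the first $n\ge N$ with $H_n\le\theta^2r_B\phi(\tilde\mu_n)$. At an ordinary step before $S$, \eqref{eq:drift} with $r=r_B$ gives $\E_nH_{n+1}\le(1-q)H_n$, where $q=c\,r_B/B$. Let $j_n$ count the ordinary steps in $[N,n)$. Then $(1-q)^{-j_n}H_n$, stopped at $S$, is a supermartingale.

Take $n_1=\lceil B/\log B\rceil$. For large $B$, on $\{S>n_1\}$ we have $j_{n_1}\ge n_1/2$ and $H_{n_1}\ge1/(CB)$. Therefore
\[
\Prb(A_N,\ S>n_1)\le CB\,(1-q)^{n_1/2}\to0 .
\]

Now condition on $\F_S$ with $S\le n_1$, and write $\phi_S=\phi(\tilde\mu_S)$. For $S\le n\le\infty$,
\begin{equation}\label{eq:frozen}
\E_S\bigl[B^{-\gamma}R(\tilde\mu_n,\tilde\mu_S)\bigr]\le B^{-\gamma}H_S\le\theta^2r_BB^{-\gamma}\phi_S=o(1)\,\phi_S .
\end{equation}
In view of \eqref{eq:Q3}, the benchmark barely moves after time $S$.

\emph{Step 4: integrating the drift.} Let $u_n$ be the total cost of the ordinary steps in $[S,n)$, divided by $B'$. Then $u_{n+1}$ is $\F_n$-measurable, and $t\theta^{-5}\le u_{N_B}\le t$ for large $B$.

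Put $\psi(u)=e^u+e^{-u}-2$. For $r=1/(1-e^{-u})$ we have
\[
(2r-1)\psi(u)=\psi'(u),\qquad r^2\psi(u)=e^u .
\]
Apply \eqref{eq:drift} with this $r$ at $u=u_{n+1}$. Since $\psi$ is convex, the terms in $H_n$ have a non-positive sum, and
\[
\E_n\bigl[\psi(u_{n+1})H_{n+1}\bigr]-\psi(u_n)H_n\le\theta^2e^{u_{n+1}}(u_{n+1}-u_n)\,\phi(\tilde\mu_n).
\]
At the other steps this holds because $u_{n+1}=u_n$.

Sum from $S$ up to the bounded stopping time $N_B$. There are $O(B)$ terms, and $u_{n+1}-u_n=O(1/B)$ in each. Using $\psi(0)=0$, \eqref{eq:Q3} and \eqref{eq:frozen}, we obtain
\begin{equation}\label{eq:final}
\psi(t\theta^{-5})\,\E_SH_{N_B}\le\bigl(\theta^4(e^t-1)+o(1)\bigr)\phi_S .
\end{equation}

\emph{Step 5: removing the stopping.} On $\{\tau=\infty\}$ we have $R_B=R(\tilde\mu_\infty,\tilde\mu_{N_B})$. Hence $\E_S[R_B;\tau=\infty]\le\E_SH_{N_B}$. By \eqref{eq:Q3}, \eqref{eq:frozen} and Markov's inequality, $\phi_S\le\theta^3\phi(\tilde\mu_\infty)$ with conditional probability $1-o(1)$. With \eqref{eq:final} this gives
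\[
\limsup_{B\to\infty}\E\bigl[\min\{R_B/\phi(f),L\};\ A_N,\ \tau=\infty\bigr]\le\frac{\theta^7(e^t-1)}{\psi(t\theta^{-5})}\,\Prb(A_N).
\]

Let $N\to\infty$. By Lemma~\ref{lem:cons} and L\'evy's zero-one law, $\mathbf 1_{A_N}\to\mathbf 1_A(f)$ almost surely. On $\{f\in A\}$, the same lemma shows that $\tau=\infty$ for all large $N$. Finally let $\theta\to1$, and note that $(e^t-1)/\psi(t)=1/(1-e^{-t})$. \qed
\end{proof}

\subsection{Rates and Exact Constants}

We record two standard estimates for a scalar Mat\'ern process $f$, whose spectral density is comparable to $(1+|\omega|)^{-2\nu-D}$. Let $0<b\le1$.

First, fix an integer $q>\nu$. On a cube of side $b$, let $\Pi$ be tensor-product polynomial interpolation on a regular grid of $q^D$ nodes. For $|\alpha|\le1$ and $x$ in the cube, the functional $h\mapsto\partial^\alpha(h-\Pi h)(x)$ is bounded on $h=e^{i\omega\cdot}$ by $Cb^{-|\alpha|}\min\{(b|\omega|)^q,b|\omega|\}$. Integrating its square against the spectral density gives
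\begin{equation}\label{eq:interp}
\Var\partial^\alpha(f-\Pi f)(x)\le Cb^{2\nu-2|\alpha|}.
\end{equation}

Second, fix a smooth $h_0$, supported in the unit ball, whose value and first partial derivatives at $0$ equal $1$. Rescaling its Fourier transform shows that
\begin{equation}\label{eq:bump}
h_{x,b}=b^\nu h_0\bigl((\cdot-x)/b\bigr)\quad\text{satisfies}\quad\|h_{x,b}\|_\Hk\le C .
\end{equation}

\begin{proof}[of Theorem~\ref{thm:rate}]
For objective $m$, write $\nu=\nu_m$ and choose $b\asymp(c_m\sigma_m^2/B)^{1/(2\nu+k)}$ with $1/b$ an integer.

\emph{Upper bound.} The scalarized maximizers lie in finitely many Lipschitz images of subsets of $\Lambda$. They also lie in faces of dimension at most $D_f$. So they meet at most $Cb^{-k}$ cubes of the grid of side $b$. Spend $B/M$ on objective $m$, divided equally between the interpolation nodes of these cubes. Interpolate the observations. By \eqref{eq:interp}, this estimates $f_m$ and its gradient at every maximizer with error variance at most
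\[
Cb^{-2}\bigl(b^{2\nu}+c_m\sigma_m^2/(Bb^k)\bigr)\le Cb^{2\nu-2}.
\]
Substituting into \eqref{eq:Q} gives the upper bound.

\emph{Lower bound.} Take a cell with $|I|=D_f$, and a rational $\lambda$ in its interior. The derivative of $x_\lambda$ is $\tau\mapsto(-\nabla_{II}^2f_\lambda)^{-1}\nabla_I(\tau\cdot f)$, acting on tangent vectors of $\Lambda$. Almost surely it has rank $k$. Otherwise $\tau\mapsto\nabla_I(\tau\cdot f)$ would have a unit left null vector (if $|I|\le M-1$) or right null vector (if $|I|>M-1$). Together with $\nabla_If_\lambda(x)=0$ this gives more equations than unknowns, which Bulinskaya's lemma excludes for every rational $\lambda$.

So there is a small ball $O$ in the cell such that, for every $x$, the set $\{\lambda\in O:|x_\lambda-x|\le b\}$ has volume at most $Cb^k$. Let $\eta$ have cost at most $B$, and let $n(\lambda)$ be the weight it gives to objective $m$ within distance $b$ of $x_\lambda$. By Fubini's theorem, $\int_On(\lambda)\,d\lambda\le Cb^kB/c_m$.

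Fix $i\in I$. Use the independence of the objectives, then \eqref{eq:var} with \eqref{eq:bump}, and then Jensen's inequality:
\[
\Phi_f(\eta)\ge c\int_O\Var\partial_iz_{\eta,m}(x_\lambda)\,d\lambda
\ge c\int_O\frac{b^{2\nu-2}\,d\lambda}{1+b^{2\nu}n(\lambda)/\sigma_m^2}\ge c\,b^{2\nu-2}.
\]
This holds for each $m$, which proves the theorem. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:exact}]
(a) The posterior precision matrix lies between $\mathrm{diag}(\xi_a/\sigma_a^2)$ and $\mathrm{diag}(C+\xi_a/\sigma_a^2)$. In terms of the budget shares $\pi_a=c_a\xi_a/B$, this gives
\begin{equation}\label{eq:finite}
\sum_a\frac{w_a^2}{\pi_a+C/B}\le B\,\Phi_f(\xi)\le\sum_a\frac{w_a^2}{\pi_a},
\end{equation}
where the upper bound is for positive shares. By Cauchy--Schwarz, $B\Phi_f^*(B)$ increases to $(\sum_aw_a)^2$. Hence $\Phi_f^*(B/t)/\Phi_f^*(B)\to t$. Theorem~\ref{thm:upper} now gives the bound $t/(1-e^{-t})$ for every $t\in(0,1]$, and we let $t\to0$.

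For the shares, put $\pi_a^*=w_a/\sum_{a'}w_{a'}$. Any positive $\pi$ of total mass at most $1$ satisfies
\[
\sum_a\frac{(\pi_a^*)^2}{\pi_a}\ge1+\sum_a\frac{(\pi_a-\pi_a^*)^2}{\pi_a}\ge1+\|\pi-\pi^*\|_1^2 .
\]
Apply the proof of Theorem~\ref{thm:lower} to C-MOKG. There $\mu\to f$ in probability by Lemma~\ref{lem:cons}, so $Q_\mu\to Q_f$ by Lemma~\ref{lem:quad}. By \eqref{eq:finite}, applied at $\mu$, we get
\[
\Gamma\ge1+\min\{1,\|\pi-\pi^*\|_1^2\}-o_\Prb(1).
\]
Compare \eqref{eq:condlower} with the upper bound just proved. It follows that
\[
\limsup_{B\to\infty}\E\bigl[\min\{1,\|\pi-\pi^*\|_1^2\}\bigm|f\in A\bigr]\le6/L
\]
for every $L$, as required.

(b) A squared exponential prior satisfies \eqref{eq:interp} for every $\nu$. The upper bound in the previous proof, applied to the whole cube, gives $\Phi_f^*(B)\le B^{-1+o(1)}$. So $\Psi(B)=\log(B\Phi_f^*(B))$ is non-decreasing and $o(\log B)$. For fixed $t$, the logarithmic average of the non-negative quantity $\Psi(B/t)-\Psi(B)$ therefore tends to zero, by telescoping. For any $\epsilon>0$,
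\[
\Bigl\langle\frac{R_B}{\Phi^*_f(B)}\Bigr\rangle_{A,L}\le te^\epsilon\Bigl\langle\frac{R_B}{\Phi^*_f(B/t)}\Bigr\rangle_{A,L/t}+L\,\Prb\bigl(\Psi(B/t)-\Psi(B)>\epsilon\bigm|f\in A\bigr).
\]
By bounded convergence, the logarithmic average of the last term tends to zero. Apply Theorem~\ref{thm:upper}, and let $\epsilon,t\to0$. \qed
\end{proof}

\subsection{Random Scalarizations}

\begin{proof}[of Theorem~\ref{thm:random}]
Let $x^+=(1,1,\dots,1)$, $x^-=(0,1,\dots,1)$ and
\[
g_0(x)=\Bigl(x_1^2+\sum_{i\ge2}x_i,\ \ (1-x_1)^2+\sum_{i\ge2}x_i\Bigr).
\]
This function is regular. Its scalarized maximizer jumps from $x^-$ to $x^+$ at $\lambda_1=1/2$. Take $U$ from Lemma~\ref{lem:quad} with $\theta=2$ and $\rho$ small, and let $A=U$. By (A2), $\Prb(f\in A)>0$.

For $g\in U$, every $g_\lambda$ is strictly convex in $x_1$ and has $\partial_ig_\lambda\ge1/2$ for $i\ge2$. Its maximizer $x^*$ is therefore $x^+$ or $x^-$, and for a constant $C_0$,
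\begin{equation}\label{eq:gap}
\kappa\,|x-x^*|\le g_\lambda(x^*)-g_\lambda(x)\le C_0,\qquad
\kappa=\min\bigl\{\tfrac12,|g_\lambda(x^+)-g_\lambda(x^-)|\bigr\}.
\end{equation}
The difference $g_\lambda(x^+)-g_\lambda(x^-)$ is affine in $\lambda_1$, with slope at least $1$ and a zero near $1/2$. The form $Q_g$ consists of a single tie term. Sampling at $x^\pm$ gives $\Phi_g^*(B)\le C/B$, so Theorem~\ref{thm:upper} proves the first claim.

Now use random scalarizations.

\emph{Step 1: well-known points are rarely chosen.} For $n\le N_B$, let $V$ be the largest posterior variance of a difference $f_1(x)-f_1(x')$. Among $cb^{-D}$ disjoint balls of radius $b$, one contains at most $CBb^D$ samples. Use \eqref{eq:bump} on this ball, with $b=B^{-1/(2\nu+D)}$. Then \eqref{eq:var} gives
\begin{equation}\label{eq:V}
V\ge cB^{-2\nu/(2\nu+D)}.
\end{equation}
Next apply \eqref{eq:interp} with $b=\min\{1,V^{1/(2\nu)}\}$. The weights of $\partial_i\Pi$ sum to zero, so every $\partial_if_1(x)$ has posterior variance at most $Cb^{-2}(V+b^{2\nu})\le CV^{1-1/\nu}$.

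Suppose that $\mu_n\in U$ and that the chosen action $a$ evaluates objective~1. Only the first component of $s_{n,a}$ is non-zero. By Cauchy--Schwarz, its Lipschitz constant $l$ satisfies
\begin{equation}\label{eq:lip}
l\le C\sqrt{K_n(a,a)\,V^{1-1/\nu}} .
\end{equation}
Let $x^*$ and $\kappa$ be as in \eqref{eq:gap}, with $g=\mu_n$ and the current random weight $\lambda$. Put $G(y)=\E(y|Z|-1)_+$. Then \eqref{eq:gap} gives $\KG_n(a;\lambda)\le C_0\,G(\lambda_1l/\kappa)$.

On the other hand, $f_1(x')-f_1(x^*)$ has posterior variance at least $V/4$ for some $x'$. Expanding this variance shows that one of the actions $a'=(x',1)$ or $a'=(x^*,1)$ has $|s_{n,a'}(x',1)-s_{n,a'}(x^*,1)|\ge cV$. For that action,
\[
\KG_n(a';\lambda)\ge\E(\lambda_1cVZ-C_0)_+=\tfrac12C_0\,G(\lambda_1cV/C_0).
\]
The two actions cost the same, and $a$ was chosen. The function $G$ is convex and strictly increasing on $[0,\infty)$, with $G(0)=0$. It follows that $l/\kappa\ge cV$, with a new constant. Together with \eqref{eq:V} and \eqref{eq:lip}, this gives
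\begin{equation}\label{eq:rare}
\kappa\le C\sqrt{K_n(a,a)}\;B^{(\nu+1)/(2\nu+D)}=C\sqrt{K_n(a,a)}\;B^{3\beta/2-1}.
\end{equation}

\emph{Step 2: few samples fall near $x^+$.} Put $v=B^{-\beta}$. The weight $\lambda$ is independent of $\mu_n$ and has bounded density. So for $\mu_n\in U$, the event $\{\kappa\le y\}$ has conditional probability at most $Cy$. By \eqref{eq:rare}, the expected number of evaluations of objective~1 with $\mu_n\in U$ and $K_n(a,a)\le v$ is at most $CB\sqrt v\,B^{3\beta/2-1}=CB^\beta$. On $\{f\in A\}$, only finitely many steps have $\mu_n\notin U$, by Lemma~\ref{lem:cons}.

Let $\Omega$ be the cube of side $b=(c_0v)^{1/(2\nu)}$ with a corner at $x^+$, where $c_0$ is a small constant. Suppose that $n'$ evaluations of objective~1 in $\Omega$ have $K_n(a,a)>v$. Let $\Sigma$ be the prior covariance matrix of $f_1$ at these points. Discarding observations only increases posterior variances, so the chain rule for determinants gives
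\[
n'\log(1+v/\sigma_1^2)\le\log\det(\mathrm{Id}+\Sigma/\sigma_1^2).
\]
Write $f_1=\Pi f_1+(f_1-\Pi f_1)$ on $\Omega$. Then $\Sigma\preceq2\Sigma'+2\Sigma''$, where $\Sigma'$ has bounded rank and entries, and $\operatorname{tr}\Sigma''\le Cn'b^{2\nu}$ by \eqref{eq:interp}. The right side above is therefore at most $C\log B+Cc_0n'v$. For small $c_0$ we get $n'\le CB^\beta\log B$.

On $\{f\in A\}$, the total number $n_\Omega$ of evaluations of objective~1 in $\Omega$ is thus $O_\Prb(B^\beta\log B)$.

\emph{Step 3: the regret.} Let $z=f-\mu_{N_B}$. By \eqref{eq:var} with $h_{x^+,b}$, the conditional variance of $z_1(x^+)-z_1(x^-)$ is at least $c/(B^\beta+n_\Omega)$. When $f$ and $\mu_{N_B}$ both lie in $U$, \eqref{eq:Q1} gives
\[
R_B\ge c\,\bigl(z_{\lambda^*}(x^+)-z_{\lambda^*}(x^-)\bigr)^2,
\]
where $\lambda^*$ is the weight at which $\mu_{N_B}$ has its tie. Given the data, the quantity being squared is a centered Gaussian. The objectives are independent and $\lambda_1^*$ is near $1/2$, so its variance is also at least $c/(B^\beta+n_\Omega)$. By Step~2 and Lemma~\ref{lem:cons}, $\Prb(R_B<B^{-\beta'},\,f\in A)\to0$ for every $\beta'>\beta$. \qed
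\end{proof}

\end{document}
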